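# Hardness of choosing a constant design space preconditioner for One-Shot optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** One-Shot methods couple a contractive state solver and its adjoint with a preconditioned design update. The preconditioner should give bounded retardation, that is, a convergence speed within a fixed factor of that of the solver. A multiple of the reduced Hessian always gives retardation at most $48\kappa$, where $\kappa$ measures the coupling between state and design. We prove that, unless P = NP, no polynomial-time choice of a constant preconditioner improves the exponent of $\kappa$, even when bounded retardation is attainable. Fix $\varepsilon>0$, a sufficiently large bound $\bar\kappa$ on $\kappa$, and a rational contraction factor $\rho$ sufficiently close to 1. It is then NP-hard to distinguish problems that admit retardation at most 2 from problems on which every constant symmetric positive definite preconditioner gives retardation above $\bar\kappa^{1-\varepsilon}$. This holds for convex quadratic objectives, diagonal linear solvers and reduced Hessian equal to the identity. It persists when the good preconditioner tolerates arbitrary variation in time within a prescribed factor. It covers every ordering of $p$ primal steps, $p$ dual steps and one design step, provided $p(1-\rho)$ is sufficiently small.

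**Keywords** Simultaneous analysis and design · Preconditioning · Bounded retardation · Hardness of approximation

## 1 Introduction

In many design optimization problems the state equation is available only through a slowly converging solver $y\leftarrow G(y,u)$. The One-Shot approach runs this solver, its adjoint and a design update together. Its aim is bounded retardation: an optimization should cost only a modest multiple of a simulation [11, 13]. Since the solver is given, the main freedom lies in the design space preconditioner $B$.

Griewank [12] characterized the eigenvalues of the coupled iteration and derived necessary conditions on $B$. Hamdi and Griewank [13] formulated the goal of bringing its spectral radius as close as possible to that of the solver. They constructed a preconditioner that gives descent on a doubly augmented Lagrangian, and they observed bounded retardation on a Bratu problem. Bock et al. [5] showed by examples that contraction of the solver says little about contraction of the coupled iteration. Bosse, Lehmann and Griewank [7] bounded the spectral radius of cycles with several solver steps. Bonazzoli, Haddar and Vu [6] proved convergence for linear inverse problems with sufficiently small design steps.

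These works leave open whether a preconditioner with bounded retardation can be constructed efficiently whenever one exists. We show that it cannot, unless P = NP, and we determine the exponent of the best guarantee available in polynomial time. The contraction factor and the bound on the coupling remain fixed while the dimension grows, as they would in a uniformly conditioned family of discretizations.

Choosing $B^{-1}$ is a structured static output feedback problem. Blondel and Tsitsiklis [4] proved hardness of stabilization with bounds on the gain. Unrestricted stabilization was recently shown to be NP-hard [3, 17], also in the strong sense [1]; see also [16]. Those theorems concern the existence of a stabilizing gain for a general plant. Here a convergent preconditioner always exists, the plant consists of a solver and its adjoint, and the question is one of speed. The oracle lower bounds of bilevel optimization [8] address a different question, namely the worst case over a class of problems. We are not aware of an earlier hardness result for One-Shot preconditioning.

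The paper is organized as follows. Section 2 recalls the eigenvalue equation and gives the elementary upper bound. Section 3 encodes a Boolean formula by twenty spectral tests on a matrix. Section 4 realizes these tests in a design problem. Sections 5 and 6 relate the tests to the speed of the iteration, and Sect. 7 completes the proof. Two scalar estimates are proved in the appendix.

### 1.1 Problem statement

We consider

$$\min_{y,u} f(y,u)\quad\text{s.t.}\quad y=G(y,u),\qquad y\in\mathbb R^n,\ u\in\mathbb R^m,$$

with the shifted Lagrangian $N=f+G^\top\bar y$. Derivatives are evaluated at a KKT point, and $\|\cdot\|$ denotes the Euclidean or spectral norm. We assume

$$\rho=\|G_y\|<1,\qquad H=Z^\top N_{xx}Z\succ0,\qquad Z=\begin{bmatrix}(I-G_y)^{-1}G_u\\ I\end{bmatrix},\quad x=(y,u).$$

The primal, dual and design steps are

$$y\leftarrow G(y,u),\qquad \bar y\leftarrow N_y(y,\bar y,u)^\top,\qquad u\leftarrow u-B^{-1}N_u(y,\bar y,u)^\top,$$

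where $B$ is symmetric positive definite. A *stage* performs one or more of these three steps simultaneously. A *cycle* is a sequence of stages containing $p$ primal steps, $p$ dual steps and one design step. The full step iteration of [13] is the cycle with a single stage. Seidel and multi-step orderings are cycles as well.

Let $\hat\rho(B)$ be the spectral radius of the Jacobian of one cycle. The *retardation* is

$$\mathcal R(B)=\frac{1-\rho^p}{1-\hat\rho(B)},$$

with $\mathcal R(B)=\infty$ if $\hat\rho(B)\ge1$. We measure the coupling by

$$\kappa=1+\frac{\|N_{yy}\|\,\|G_uH^{-1/2}\|^2}{(1-\rho)^2}+\frac{\|N_{yu}H^{-1/2}\|\,\|G_uH^{-1/2}\|}{1-\rho}.$$

This number is invariant under linear changes of the design variables. Proposition 2.2 shows that a multiple of $H$ always achieves $\mathcal R\le48\kappa$.

### 1.2 Main result

A *model problem* has rational data of the form

$$G(y,u)=G_yy+G_uu,\qquad f(y,u)=\tfrac12y^\top Qy+\tfrac14\|u\|^2,$$

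where $G_y$ is diagonal and nonnegative, $Q\succeq0$ and $H=I$. Affine terms in $G$ or $f$ would only shift the solution.

**Theorem 1.1** *Let $0<\varepsilon<1$ and let $\Gamma\ge2$ be an integer. For every sufficiently large $\bar\kappa$ there is $\delta>0$ with the following property. Fix a rational $\rho\in[1-\delta,1)$, and call a cycle short if $p(1-\rho)\le\delta$. For model problems with $\|G_y\|=\rho$ and $\kappa\le\bar\kappa$, it is NP-hard to distinguish between the following cases.*

*(a) For every short cycle there is a diagonal $B_*\succ0$ such that, for every sequence of preconditioners $B_*\preceq B_k\preceq\Gamma B_*$, the iteration converges from every starting point with R-factor at most $1-\frac12(1-\rho^p)$ per cycle. In particular, $\mathcal R(B)\le2$ whenever $B_*\preceq B\preceq\Gamma B_*$.*

*(b) For every short cycle and every constant symmetric positive definite $B$, we have $\mathcal R(B)>\bar\kappa^{1-\varepsilon}$.*

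Two-sided bounds on $B_k$, as in (a), are also assumed for the quasi-Newton matrices in [13]. The difficulty therefore does not come from preconditioners that must be tuned to many digits.

**Corollary 1.2** *Fix the parameters of Theorem 1.1 and a short cycle.*

*(i) Unless P = NP, no polynomial-time algorithm returns a rational $B$ with $\mathcal R(B)\le\bar\kappa^{1-\varepsilon}$ for every such model problem satisfying (a).*

*(ii) Unconditionally, there are such model problems satisfying (a) on which no convergence condition of the form $B\succeq B_0$ admits a preconditioner with $\mathcal R(B)\le\bar\kappa^{1-\varepsilon}$.*

In our instances the primal step is a gradient step on a strongly convex quadratic. The theorem thus also applies to the outer preconditioner of single-loop bilevel methods based on implicit differentiation [15], with equal step sizes for the inner and adjoint iterations.

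## 2 Eigenvalues of the coupled iteration

### 2.1 Eigenvalue equation

We linearize at the KKT point, move it to the origin, and choose design coordinates in which $H=I$. A cyclic shift of the stages does not change convergence rates, so we let the design step belong to the first stage. Put

$$Y_1=(I-G_y)^{-1}G_u,\quad Y_2=(I-G_y^\top)^{-1}(N_{yy}Y_1+N_{yu}),\quad Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix},\quad C=\begin{bmatrix}N_{uy}&G_u^\top\end{bmatrix}.$$

With $e=(y,\bar y)-Yu$, the linearized reduced gradient is $u+Ce$. For frozen $u$, the primal and dual steps act by $e_1\leftarrow G_ye_1$ and $e_2\leftarrow N_{yy}e_1+G_y^\top e_2$. Let $\Phi$ be the product of the resulting stage matrices, and let $\Phi'$ omit the first factor to be applied. One cycle reads

$$u_{k+1}-u_k=-B^{-1}(u_k+Ce_k),\qquad e_{k+1}=\Phi e_k-\Phi'Y(u_{k+1}-u_k).\tag{1}$$

**Proposition 2.1** *A number $\lambda$ with $|\lambda|>\rho^p$ is an eigenvalue of (1) if and only if $(\lambda-1)B+H(\lambda)$ is singular, where*

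$$H(\lambda)=I-(\lambda-1)C(\lambda I-\Phi)^{-1}\Phi'Y.\tag{2}$$

*Proof* The matrix $\Phi$ is block triangular with diagonal blocks $G_y^p$ and $(G_y^\top)^p$. Hence $\lambda I-\Phi$ is invertible, and we may eliminate $e$ from the eigenvalue equation. □

For the full step iteration this is the equation of [12].

### 2.2 An explicit preconditioner

The following is a small-step estimate of the kind known from low-gain integral control [9] and from [6]. We include it for comparison with Theorem 1.1.

**Proposition 2.2** *For every cycle and every $\bar\kappa\ge\kappa$, the choice $B=24\bar\kappa(1-\rho^p)^{-1}H$ gives $\mathcal R(B)\le48\bar\kappa$.*

*Proof* Write $\delta_1=1-\rho$, $\delta_p=1-\rho^p$, $a=\|G_u\|$, $b=\|N_{yu}\|$ and $g=\|N_{yy}\|$. The lower left blocks of $\Phi$ and $\Phi'$ have norm at most $g\delta_p/\delta_1$. The two blocks of $\Phi'Y$ therefore have norms at most $a/\delta_1$ and $2ga/\delta_1^2+b/\delta_1$. For $|\lambda|\ge1-\delta_p/2$, forward substitution gives

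$$\|C(\lambda I-\Phi)^{-1}\Phi'Y\|\le\frac1{\delta_p}\Big(\frac{4ab}{\delta_1}+\frac{8ga^2}{\delta_1^2}\Big)\le\frac{8\bar\kappa}{\delta_p}.$$

Let $\mu=24\bar\kappa/\delta_p$. If such a $\lambda$ is an eigenvalue, then $w=\mu(\lambda-1)$ satisfies $|w+1|\le|w|/3$. Thus $|w+1|\le1/2$ and $|\lambda|\le1-1/(2\mu)$. All other eigenvalues satisfy the same bound. □

## 3 Spectral tests

From now on we fix $\Gamma$ and an odd integer $\bar q\ge13$, and set

$$\theta=\frac1{1000\Gamma},\qquad\beta=\frac{4\Gamma}{\theta},\qquad c=\frac{4^{-\bar q-1}}{\beta}.$$

The parameter $t$ is a sufficiently large power of two. The symbols $O$ and $o$ refer to $t\to\infty$, with bounds depending only on $\Gamma$ and $\bar q$. In particular they are uniform in all dimensions. The constants in $O_t$ may also depend on $t$.

### 3.1 Definition of the tests

We use two published results.

**(F1)** (PCP theorem [2], in the form of [10, Sect. 2.1].) Consider 3CNF formulas in which each clause contains three different variables and each variable occurs in five clauses. There is $\gamma>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

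**(F2)** (Expansion of $SL_2$, a consequence of Selberg's theorem; see [18, Sect. 4.4].) Let $\mathsf g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\mathsf g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. There is an absolute constant $C_0$ such that, for every prime $\ell$, every orthogonal representation of $SL_2(\mathbb F_\ell)$ and every vector $v$, the group average $\bar v$ satisfies $\|v-\bar v\|\le C_0\max_i\|\mathsf g_iv-v\|$.

Take a formula as in (F1) with $\nu$ variables. By taking disjoint copies we may assume $\nu\ge t$. Let $d_0$ be the least power of two with $d_0\ge2\nu$. Choose a prime $\ell\in(d_0,2d_0)$ and put $d=\ell+1$. Let $S_1,S_2$ be the permutation matrices of $\mathsf g_1,\mathsf g_2$ on the $d$ points of the projective line over $\mathbb F_\ell$.

To the $2\nu$ literals $l$ we assign distinct rows of the Sylvester–Hadamard matrix of order $d_0$, padded with ones to length $d$. The resulting vectors $\chi_l\in\{\pm1\}^d$ satisfy

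$$\|\chi_l-\chi_{l'}\|^2=2d_0\ge d\qquad(l\ne l').\tag{3}$$

Let $X=\mathbb R^{2\nu}\otimes\mathbb R^d$. The design space is $X\oplus X$, of dimension $m=4\nu d$. On $X$ we define the orthogonal matrices

$$D_0=I,\qquad D_1=I\otimes S_1,\qquad D_2=I\otimes S_2,\qquad D_3=\bigoplus_l\operatorname{diag}(\chi_l).$$

For a set $A$ of literals, $\Pi_A$ denotes the orthogonal projector onto $\mathbb R^A\otimes\mathbb R^d$.

Let $\mathcal F_0$ be the family of pairs $\{x,\neg x\}$. Each clause shares a variable with at most twelve others, so we can split the clauses greedily into families $\mathcal F_1,\dots,\mathcal F_{13}$ of pairwise disjoint sets of literals. Put

$$X_i=\operatorname{span}\{\mathbf 1_A:A\in\mathcal F_i\}\otimes\mathbb R^d,\qquad W_i=X_i\oplus X_i.$$

Let $E$ be the orthogonal projector onto $X_0$. Its rank is $m/4$.

We now define twenty tests $(P_j,q_j)$, $1\le j\le20$.

- The fourteen *covering tests* have $q_j=\bar q$, and $P_j$ is the orthogonal projector onto one of $W_0,\dots,W_{13}$.
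- The six *rank tests* have $q_j=5$ and $P_j=V\big(E+t^{-1}(I-E)\big)V^\top$, where $V$ is one of the isometries

$$\begin{bmatrix}I\\0\end{bmatrix},\qquad\begin{bmatrix}0\\I\end{bmatrix},\qquad\frac1{\sqrt2}\begin{bmatrix}I\\D_i\end{bmatrix}\quad(0\le i\le3).$$

Each $P_j$ is rational and satisfies $0\preceq P_j\preceq I$. Encoding linear maps by their graphs is standard in the theory of subspace problems, compare [19]. Applying group expansion to the conjugation action is the idea behind quantum expanders [14].

### 3.2 Satisfiable formulas

**Proposition 3.1** *Let $\Pi$ be the projector associated with the true literals of a satisfying assignment. Put $\Lambda=\Pi+t^{-6}(I-\Pi)$ and $K_*=\theta(\Lambda\oplus\Lambda)$. Then every eigenvalue of $K_*^{1/2}P_jK_*^{1/2}$ lies in $[0,t^{-q_j-1}]\cup[\theta/3,\theta]$.*

*Proof* For a covering test, the nonzero eigenvalues are those of the compression of $K_*$ to $W_i$. This compression is diagonal in the natural basis. Its entries are at least $\theta/3$, since each member of $\mathcal F_i$ has at most three literals and contains a true one.

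For a rank test, $V^\top K_*V=\theta\Lambda$ because $\Pi$ commutes with every $D_i$. The nonzero eigenvalues are thus those of $\theta\Lambda^{1/2}(E+t^{-1}(I-E))\Lambda^{1/2}$. This matrix dominates $\theta\Lambda^{1/2}E\Lambda^{1/2}$, which has $m/4$ eigenvalues of size at least $\theta/2$. It is dominated by $\theta\Lambda$, which has only $m/4$ eigenvalues above $t^{-6}$. □

### 3.3 Recovery of an assignment

Put $\alpha=t^{-1/(3\bar q)}$. A matrix $K\succ0$ *passes the tests* if, for each $j$, at most $\alpha m$ eigenvalues of $K^{1/2}P_jK^{1/2}$ lie in $[t^{1-q_j},c]$.

**Proposition 3.2** *If some $K$ with $t^{1-\bar q}I\preceq K\preceq I$ passes the tests, then some assignment violates only $o(\nu)$ clauses.*

*Proof* Let $|M|^2=\operatorname{tr}(M^\top M)/m$, and write $M\approx M'$ if $|M-M'|=o(1)$. Orthogonal projectors satisfy

$$|\Pi_1-\Pi_2|^2=2|(I-\Pi_1)\Pi_2|^2+\frac{\operatorname{rank}\Pi_1-\operatorname{rank}\Pi_2}{m}.\tag{4}$$

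*Step 1: the covering tests.* The compression of $K$ to $W_i$ has no eigenvalue below $t^{1-\bar q}$. Hence $W_i$ contains a subspace $W_i'$ of codimension at most $\alpha m$ on which $v^\top Kv>c\|v\|^2$ for $v\neq0$. Let $\Theta$ be the spectral projector of $K$ for $[0,c]$. Its range meets $W_0'$ trivially, and $\dim W_0=m/2$. Therefore

$$\operatorname{rank}\Theta\le m/2+\alpha m.\tag{5}$$

*Step 2: the rank tests.* Since $P_j\preceq VEV^\top+t^{-1}I$, the matrix $K^{1/2}P_jK^{1/2}$ has at most $m/4$ eigenvalues above $1/t$. As $1/t\le c$, it has at most $m/4+\alpha m$ eigenvalues of size at least $t^{-4}$. Since $VV^\top\preceq tP_j$, the matrix $V^\top KV$ has at most that many eigenvalues of size at least $t^{-3}$.

Let $\Pi_V$ project onto the span of orthonormal eigenvectors for the $m/4$ smallest eigenvalues of $V^\top KV$. Then $|K^{1/2}V\Pi_V|^2\le t^{-3}+\alpha$. Using $c(I-\Theta)\preceq K$, we get

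$$K^{1/2}V\Pi_V\approx0,\qquad(I-\Theta)V\Pi_V\approx0.\tag{6}$$

Denote by $\Pi'$ and $\Pi''$ the projectors belonging to the first two isometries. Their direct sum has rank $m/2$, so (4), (5) and (6) give $\Theta\approx\Pi'\oplus\Pi''$. For the isometry involving $D_i$, relation (6) now yields

$$(I-\Pi')\Pi_V\approx0,\qquad(I-\Pi'')D_i\Pi_V\approx0.$$

All three projectors have the same rank. By (4), $\Pi'\approx\Pi_V$ and $\Pi''\approx D_i\Pi_VD_i^\top$. Since $D_0=I$, we conclude that

$$\Pi''\approx\Pi',\qquad D_i\Pi'D_i^\top\approx\Pi'\quad(i=1,2,3).\tag{7}$$

*Step 3: rounding.* Apply (F2) to the conjugation action on matrices on $X$. By (7), $\Pi'$ is close to its group average. The action on the projective line is doubly transitive, so this average has the form

$$M\otimes(I-J)+M'\otimes J,\qquad J=\mathbf 1\mathbf 1^\top/d,\qquad0\preceq M,M'\preceq I.$$

Since $J$ has rank one and $d\ge t$, it follows that $\Pi'\approx M\otimes I$. By (3) and (7),

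$$\frac dm\sum_{l\ne l'}M_{ll'}^2\le|(M\otimes I)D_3-D_3(M\otimes I)|^2=o(1).$$

Thus $\Pi'\approx M_0\otimes I$, where $M_0$ is the diagonal part of $M$. The identity $(\Pi')^2=\Pi'$ gives $(M_0-M_0^2)\otimes I\approx0$. With $A=\{l:M_{ll}\ge1/2\}$ we obtain $\Pi'\approx\Pi_A$. Comparing traces and using (6) and (7), we find

$$\#A=\nu+o(\nu),\qquad K^{1/2}(\Pi_A\oplus\Pi_A)\approx0.\tag{8}$$

*Step 4: the assignment.* Suppose that $k$ members of $\mathcal F_i$ are contained in $A$. They define a subspace of $W_i$ of dimension $2kd$ inside the range of $\Pi_A\oplus\Pi_A$. It meets $W_i'$ in dimension at least $2kd-\alpha m$. By (8), $c(2kd-\alpha m)=o(m)$ whenever the left side is positive. Hence $k=o(\nu)$.

In particular, only $o(\nu)$ variables have both literals in $A$. By (8), only $o(\nu)$ have neither. For every other variable, declare its literal in $A$ false, and set the exceptional variables arbitrarily. A violated clause either contains an exceptional variable or is contained in $A$. There are $o(\nu)$ clauses of each kind. □

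## 4 Construction of the design problem

We assign a separate frequency band to each test. In band $j$, the matrix $P_j$ is multiplied by a scalar function that tolerates very small and large gains but destabilizes intermediate ones. Such conditionally stable loops are classical in control. Here they must arise from a convex objective and a diagonal solver, with little loss in $\kappa$.

### 4.1 Scalar functions

Write $\zeta_\omega(s)=\omega/(s+\omega)$. For $q\in\{5,\bar q\}$, put $b_i=1+i/\log_2t$ and

$$\varphi(x)=\frac{x}{(1+x/t)^2},\qquad g_q(x)=\big((1+\varphi(x))^q-1\big)\left(\frac1{1+x/t^3}\prod_{i=1}^q\frac{1+x/t}{1+b_ix/t}\right)^2.\tag{9}$$

**Proposition 4.1** *Let $\operatorname{Re}x\ge-1/t$.*

*(i) We have $g_q(x)=O(t^q)$, and $g_q(x)=O(1/t)$ if $|x|\le1/t$ or $|x|\ge t^3$.*

*(ii) If $|g_q(x)|\ge1/(8\Gamma)$, then $\operatorname{Re}(1/g_q(x))\ge-\frac12-o(1)$.*

*(iii) If $\operatorname{Re}x\ge1$ and $|x|=O(t^{1-1/q})$, then $g_q(x)=((1+x)^q-1)(1+O(t^{-1/q}))$.*

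*(iv) The function $2xg_q(x)$ is a sum of $(q+3)/2$ squares of linear combinations of the $\zeta_\omega(x)$ with $\omega\in\{t/b_1,\dots,t/b_q,t^3\}$. The coefficients are rational and $O(t^{q/2+1})$.*

*Proof* See the appendix. □

A second function deals with preconditioners that have very small eigenvalues. In the test bands it acts like adding a multiple of the identity to the preconditioner. Put

$$\omega_0=t^{-8},\quad\mathcal H=\{s:\operatorname{Re}s\ge-\tfrac34\omega_0\},\quad L=t^{43},\quad\sigma(s)=\sum_{i=1}^L\big(\zeta_{L^2}(s)-\zeta_{i^2}(s)\big).$$

**Proposition 4.2** *On $\mathcal H$ we have $|\sigma(s)|^2\le40|s|$. If $\operatorname{Re}s\ge0$ and $t^3\le|s|\le t^{83}$, then $\sigma(s)^2/s=\pi^2/4+O(1/t)$.*

*Proof* See the appendix. □

The matrix function to be realized is

$$\hat H(s)=\Big(\frac{1+\zeta_{\omega_0}(s)^2}{2}+\sigma(s)^2\Big)I+\beta s\sum_{j=1}^{20}g_{q_j}(t^{-4j}s)P_j.\tag{10}$$

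It satisfies $\hat H(0)=I$. *Band $j$* is the set of $s\in\mathcal H$ with $t^{4j-1}\le|s|\le t^{4j+3}$. By Proposition 4.1(i), $g_{q_j}(t^{-4j}s)=O(1/t)$ on the rest of $\mathcal H$ and on the boundary circles of band $j$.

### 4.2 Solver and objective

List the rates $t^{-8}$, $i^2$ for $1\le i\le L$, $t^{4j+1}/b_i$ for $1\le i\le q_j$, and $t^{4j+3}$ as $\omega_0,\omega_1,\dots$. There are $O(t^{43})$ of them, and they lie in $[\omega_0,t^{86}]$. Let $\zeta(s)$ be the vector with entries $\zeta_{\omega_i}(s)$. By Proposition 4.1(iv), there are rational matrices $Q_0,\dots,Q_{20}\succeq0$, independent of the formula, such that

$$\hat H(s)=\tfrac12I+(\zeta(s)\otimes I)^\top Q\,(\zeta(s)\otimes I),\qquad Q=Q_0\otimes I+\sum_{j=1}^{20}Q_j\otimes P_j.\tag{11}$$

Here $\|Q_0\|=O(L^2)$ and $\|Q_j\|=O(t^{4j+q_j+2})$. Thus $\|Q\|=O(t^{\bar q+82})$.

The state has one block $y^{(i)}\in\mathbb R^m$ for each rate. We define

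$$G(y,u)^{(i)}=y^{(i)}-(1-\rho)t^8\omega_i\,(y^{(i)}-u),\qquad f(y,u)=\tfrac12y^\top Qy+\tfrac14\|u\|^2.\tag{12}$$

For a given cycle put $h=p(1-\rho)t^8$. Throughout, $h$ is below a threshold that depends only on $t,\Gamma,\bar q$ and is at most $t^{-86}$. Then $G_y$ is diagonal and nonnegative with norm $\rho$. Feasibility means $y^{(i)}=u$ for all $i$, so $H=\hat H(0)=I$. Hence (12) is a model problem. Moreover,

$$\kappa\le1+\|Q\|\,t^{16}\sum_i\omega_i^2=O(t^{\bar q+313}),\qquad\tfrac12h\omega_0<1-\rho^p\le h\omega_0.\tag{13}$$

Let $r=1-h\omega_0/2$ and $\mathcal S=\{s:|1+hs|\ge r\}$. Since $r>\rho^p$, Proposition 2.1 applies to $\lambda=1+hs$ for every $s\in\mathcal S$.

**Proposition 4.3** *For $h$ sufficiently small, uniformly in the cycle and the formula,*

$$\|H(1+hs)-\hat H(s)\|\le|s|/t\qquad(s\in\mathcal S).$$

*For real $s\in\mathcal S$, the matrix $H(1+hs)$ is real symmetric.*

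*Proof* Let $\Omega=\operatorname{diag}(\omega_i)\otimes I$ and $U=\mathbf 1\otimes I$. Replace $\bar y$ by $v=(h/p)\Omega\bar y$, which does not change (2). The primal and dual steps become

$$y\leftarrow y+\tfrac hp\Omega(Uu-y),\qquad v\leftarrow v+\tfrac hp\Omega(Qy-v).$$

In these variables, set

$$C=\begin{bmatrix}0&U^\top\end{bmatrix},\qquad Y=\begin{bmatrix}U\\QU\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}-\Omega&0\\\Omega Q&-\Omega\end{bmatrix}.$$

Expanding the product of the stage matrices gives $\Phi=I+h\mathcal A+O_t(h^2)$ and $\Phi'=I+O_t(h)$, uniformly in $p$. Every $s\in\mathcal S$ is at distance at least $\omega_0/2$ from every $-\omega_i$. Hence $\|(sI-\mathcal A)^{-1}\|=O_t(1)$ on $\mathcal S$, and (2) gives

$$H(1+hs)=I-sC(sI-\mathcal A)^{-1}Y+O_t(h|s|).$$

We have $CY=\frac12I$, and $-\mathcal AY$ has blocks $\Omega U$ and $0$. By (11), the main term therefore equals

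$$\tfrac12I+C(sI-\mathcal A)^{-1}(-\mathcal AY)=\hat H(s).$$

This proves the estimate.

Finally, the block triangular structure shows that, for real $\lambda$, the matrix $C(\lambda I-\Phi)^{-1}\Phi'Y$ is a sum of terms $(a\otimes I)^\top Q(b\otimes I)$ with real vectors $a,b$. It is thus a real linear combination of $I,P_1,\dots,P_{20}$. □

## 5 Bounded retardation for satisfiable formulas

We use the argument of the circle criterion [21].

**Proposition 5.1** *Let the formula be satisfiable, and put $B_*=(hK_*)^{-1}$. For every sequence $B_*\preceq B_k\preceq\Gamma B_*$, the iterates for problem (12) are $O(r^k)$, with a constant that may depend on the problem and the starting point.*

*Proof* Call $z\in\mathbb C$ *admissible* if $|z|\le1/2$ or $\operatorname{Re}(1/z)\ge-1/(2\Gamma)$. For $s\in\mathcal S\setminus\{0\}$, put

$$\mathcal G(s)=s^{-1}K_*^{1/2}H(1+hs)K_*^{1/2}.$$

We claim that

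$$\mathcal G(s)=\mathcal G_0+\mathcal E,\qquad\|\mathcal E\|\le\frac1{20\Gamma},\tag{14}$$

where $\mathcal G_0$ is normal with admissible eigenvalues.

If $s\notin\mathcal H$, the inequality $|1+hs|\ge r$ gives $|s|^2\ge\omega_0/(2h)$. By (11), $\hat H(s)=O_t(1)$ there, so we can take $\mathcal G_0=0$ for small $h$.

For $s\in\mathcal H$ we choose

$$\mathcal G_0=\begin{cases}\dfrac{1+\zeta_{\omega_0}(s)^2}{2s}K_*,&|s|<t^3,\\[2mm]\beta g_{q_j}(t^{-4j}s)\,K_*^{1/2}P_jK_*^{1/2},&s\text{ in band }j,\\[1mm]0,&|s|>t^{83}.\end{cases}$$

Propositions 4.1–4.3 give $\|\mathcal E\|\le40\theta+O(1/t)\le1/(20\Gamma)$. It remains to check admissibility.

In the first case the eigenvalues are $z=\tau(1+\zeta_{\omega_0}^2)/(2s)$ with $\tau\ge\theta t^{-6}$. The number $w=1+s/\omega_0$ has real part at least $1/4$, so

$$|1+\zeta_{\omega_0}^2|=\frac{|w+\mathrm i|\,|w-\mathrm i|}{|w|^2}\ge\frac1{25}.$$

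For $|s|\le t^{-7}$ this gives $1/z=O(1/t)$. For $|s|\ge t^{-7}$ we have $1/z=(2s/\tau)(1+O(t^{-2}))$. If also $|z|>1/2$, then $s/\tau$ is bounded and $\operatorname{Re}(1/z)\ge-O(t^{-2})$. Thus $z$ is admissible.

In band $j$ the eigenvalues are $z=\beta\tau g_{q_j}$, with $\tau$ as in Proposition 3.1. If $\tau\le t^{-q_j-1}$, then $z=O(1/t)$. If $\tau\in[\theta/3,\theta]$ and $|z|>1/2$, then Proposition 4.1(ii) gives $\operatorname{Re}(1/z)\ge-3/(8\Gamma)-o(1)$. This proves (14).

Now let $k_0=(1+1/\Gamma)/2$ and $k_1=(1-1/\Gamma)/2$. Every admissible $z$ satisfies $|z/(1+k_0z)|\le2$, and hence $|1/(1+k_0z)|\le3$. By (14), $I+k_0\mathcal G$ is invertible and its inverse has norm at most $10/3$. The identity

$$(I+k_0\mathcal G)^{-1}\mathcal G-(I+k_0\mathcal G_0)^{-1}\mathcal G_0=(I+k_0\mathcal G_0)^{-1}\mathcal E\,(I+k_0\mathcal G)^{-1}$$

then yields

$$k_1\|(I+k_0\mathcal G)^{-1}\mathcal G\|\le k_1\Big(2+\frac1{2\Gamma}\Big)\le1-\frac3{4\Gamma}.\tag{15}$$

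Write $B_k^{-1}=hK_*^{1/2}(k_0I+M_k)K_*^{1/2}$, so that $\|M_k\|\le k_1$. With $\xi_k=K_*^{1/2}(u_k+Ce_k)$, the design step is

$$u_{k+1}-u_k=-hK_*^{1/2}(k_0\xi_k+w_k),\qquad w_k=M_k\xi_k.$$

Regard $w$ as an input to the stationary iteration with preconditioner $B_*/k_0$. By Proposition 2.1, the invertibility of $I+k_0\mathcal G$ and $H(1)=I$, this iteration has spectral radius less than $r$. Its transfer function from $w$ to $\xi$ is $-(I+k_0\mathcal G)^{-1}\mathcal G$.

Let $\|\xi\|_T^2=\sum_{k\le T}r^{-2k}\|\xi_k\|^2$. Parseval's identity on $|\lambda|=r$, causality and (15) give

$$\|\xi\|_T\le C_1+\Big(1-\frac3{4\Gamma}\Big)\|\xi\|_T,$$

where $C_1$ accounts for the starting point and does not depend on $T$. Thus $\xi_k$ and $w_k$ are $O(r^k)$. The stationary iteration has spectral radius less than $r$, so the same bound holds for $(u_k,e_k)$. □

## 6 Necessary conditions on B

In this section the formula is arbitrary. Put

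$$F(s)=shB+H(1+hs).$$

### 6.1 Large preconditioners are slow

**Proposition 6.1** *If $\mathcal R(B)<t^{\bar q-11}$, then $hB\preceq t^{\bar q-2}I$.*

*Proof* Suppose that $b=\lambda_{\max}(hB)\ge t^{\bar q-2}$. The interval $[-2/b,0]$ lies in $\mathcal S$, since $\bar q\ge13$. On this interval, (10) and Proposition 4.3 show that $H(1+hs)$ is symmetric and equals $I+o(1)$.

Thus $F(0)=I$, while $F(-2/b)$ has a negative eigenvalue. Hence $F$ is singular somewhere in between, and $\hat\rho(B)\ge1-2h/b$. By (13), $\mathcal R(B)\ge\omega_0b/4\ge t^{\bar q-11}$. □

### 6.2 Convergent preconditioners pass the tests

The tests are realized only up to small non-normal perturbations. Since $t$ is fixed and $m$ is not, we need a perturbation estimate that is independent of the dimension. We obtain it from the normalized logarithmic determinant, a standard device in non-Hermitian spectral theory.

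**Proposition 6.2** *Let $T\succeq0$ be a symmetric $m\times m$ matrix. Let the scalar $a(w)$ and the matrix $\mathcal E(w)$ be holomorphic on $|w-1|<1/2$, with $|a(w)|,\|\mathcal E(w)\|\le\eta$. If*

$$I-w(1+a(w))T+\mathcal E(w)$$

*is invertible throughout this disc, then at most $C_2\sqrt\eta\,m$ eigenvalues of $T$ lie in $[1,8/7]$. The constant $C_2$ is absolute.*

*Proof* We may assume $0<\eta\le1/324$. Multiply the given matrix on both sides by $(I+T)^{-1/2}$ and call the result $M(w)$. Put $M_0(w)=(I-wT)(I+T)^{-1}$. Then $\|M-M_0\|\le3\eta$ and $\|M\|,\|M_0\|\le2$.

For $\tau\ge0$ we have $|1-w\tau|\ge\tau|\operatorname{Im}w|$ and $|1-w\tau|\ge|\operatorname{Im}w|/|w|$. Consequently $\|M_0^{-1}\|\le3/|\operatorname{Im}w|$. The functions

$$\phi=\tfrac1m\log|\det M|,\qquad\phi_0=\tfrac1m\log|\det M_0|$$

are therefore at most $\log2$ and satisfy

$$|\phi-\phi_0|\le18\sqrt\eta\qquad\text{if }|\operatorname{Im}w|\ge\sqrt\eta.\tag{16}$$

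By hypothesis, $\phi$ is harmonic. At $w_0=1+\mathrm i/8$ it is at least $-\log24-1$. Harnack's inequality for $\log2-\phi$ bounds $\phi$ below by an absolute constant on the circle $|w-w_0|=1/4$.

This circle crosses the real axis transversally, so its part with $|\operatorname{Im}w|<\sqrt\eta$ has length $O(\sqrt\eta)$. Together with (16), this bounds the mean of $\phi_0-\phi$ over the circle from above by $O(\sqrt\eta)$. Jensen's formula for $\det M_0$, the mean value property of $\phi$, and (16) at $w_0$ give

$$\frac1m\sum_{|1/\tau-w_0|<1/4}\log\frac{1}{4|1/\tau-w_0|}=O(\sqrt\eta),$$

where $\tau$ runs over the positive eigenvalues of $T$. All terms are nonnegative, and each $\tau\in[1,8/7]$ contributes at least $\log\sqrt2$. □

**Proposition 6.3** *If $\hat\rho(B)<1$, then $K=(hB+\frac{\pi^2}4I)^{-1}$ passes the tests.*

*Proof* By Proposition 2.1, $F(s)$ is invertible for $\operatorname{Re}s>0$. Fix $j$, and put $q=q_j$ and $T=K^{1/2}P_jK^{1/2}$. For $s$ in band $j$ with $\operatorname{Re}s>0$, Propositions 4.1–4.3 and $K\preceq I$ give

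$$s^{-1}K^{1/2}F(s)K^{1/2}=I+\beta g_q(t^{-4j}s)T+O(1/t).\tag{17}$$

Let $\tau_0\in[t^{1-q},c]$ and $|w-1|<1/2$. By the choice of $c$, the number $1-w/(\beta\tau_0)$ has real part at most $-4^{\bar q}$. Take its argument in $(\pi/2,3\pi/2)$ and define

$$x(w)=\Big(1-\frac w{\beta\tau_0}\Big)^{1/q}-1.$$

The root has modulus at least 4 and argument in $(0,3\pi/10)$. Hence $\operatorname{Re}x\ge1$, and also $|x|=O(t^{1-1/q})$. It follows that $s=t^{4j}x(w)$ lies in band $j$ and has positive real part. Proposition 4.1(iii) gives

$$\beta g_q(x(w))=-\frac w{\tau_0}\big(1+O(t^{-1/\bar q})\big).$$

Apply Proposition 6.2 to (17), with $T/\tau_0$ in place of $T$. It shows that $T$ has $O(t^{-1/(2\bar q)})m$ eigenvalues in $[\tau_0,8\tau_0/7]$. The interval $[t^{1-q},c]$ is covered by $O(\log t)$ such intervals. For large $t$ the total is at most $\alpha m$. □

## 7 Proof of the main result

*Proof of Theorem 1.1* Choose an odd $\bar q\ge13$ with $\bar q-11>(1-\varepsilon)(\bar q+315)$. Given a large $\bar\kappa$, let $t$ be the largest power of two with $t^{\bar q+314}\le\bar\kappa$. Then $\bar\kappa\le t^{\bar q+315}$, and so

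$$t^{\bar q-11}>\bar\kappa^{1-\varepsilon}.\tag{18}$$

Choose $\delta$ so small that every $h\le\delta t^8$ is below the thresholds used above. Map a formula as in (F1) to problem (12). This problem does not depend on the cycle, and (13) gives $\kappa\le\bar\kappa$. Since $t$ and $\rho$ are fixed and $m=O(\nu^2)$, the map is computable in polynomial time.

If the formula is satisfiable, Proposition 5.1 gives (a). Indeed, $B_*$ is diagonal, and $r\le1-\frac12(1-\rho^p)$ by (13).

Conversely, suppose that $\mathcal R(B)<t^{\bar q-11}$ for some short cycle and some $B$. By Proposition 6.1, the matrix $K=(hB+\frac{\pi^2}4I)^{-1}$ satisfies $t^{1-\bar q}I\preceq K\preceq I$. It passes the tests by Proposition 6.3. Proposition 3.2 then gives an assignment that violates less than a fraction $\gamma$ of the $5\nu/3$ clauses, once $t$ is large.

Therefore, in the second case of (F1), every short cycle and every $B$ satisfy $\mathcal R(B)\ge t^{\bar q-11}$. By (18), this implies (b). □

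*Proof of Corollary 1.2* For rational $B$, the inequality $\mathcal R(B)<t^{\bar q-11}$ can be tested in polynomial time. One solves a discrete Lyapunov equation for the suitably scaled Jacobian and checks positive definiteness. Running an algorithm as in (i) for its polynomial time bound and testing its output would therefore decide (F1).

For (ii), take any satisfiable formula and put $\bar B=h^{-1}t^{\bar q-2}I$. The corresponding $K$ is a multiple of the identity with eigenvalue in $[t^{1-\bar q},c]$. It fails the covering test for $W_0$, so $\hat\rho(\bar B)\ge1$ by Proposition 6.3. By Proposition 6.1 and (18), every $B$ with $\mathcal R(B)\le\bar\kappa^{1-\varepsilon}$ satisfies $B\preceq\bar B$. A condition $B\succeq B_0$ that admits such a $B$ also admits $\bar B$, and hence does not ensure convergence. □

## 8 Conclusion

For short One-Shot cycles with a constant preconditioner, the retardation $O(\kappa)$ of the scaled reduced Hessian has the best exponent that can be guaranteed in polynomial time, unless P = NP. This remains true when the reduced Hessian is known exactly and a whole interval of preconditioners has retardation at most 2.

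The result is a worst-case statement for growing design dimension, and the constants in the construction are very large. It concerns the tuning of the iteration; the model problems themselves are easy to solve by other means. The lower bound does not cover long inner loops, preconditioners that keep changing, or design updates with memory such as the estimator-based scheme of [20]. A general and efficient route to bounded retardation must therefore leave the class of short cycles with constant preconditioner, or use additional structure of the problem.

## Appendix

*Proof of Proposition 4.1* Put $w=x/t$ and $v=1+\varphi(x)$. In the half-plane considered, $|1+w|^2\ge(1+|w|^2)/2$. Thus

$$|\varphi(x)|\le2\min\{|x|,\,t,\,t^2/|x|\}.\tag{19}$$

Each quotient $(1+w)/(1+b_iw)$ equals $1+O(\min\{|w|,1\}/\log t)$. The squared factor in (9) is therefore bounded. It equals $1+o(1)$ for $|x|\le t^{5/2}$, and $1+O(|x|/t)$ for $|x|\le t$. Together with (19), this proves (i).

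Under the hypothesis of (ii), (19) forces $|x|\le t^{5/2}$. Then $|v^q-1|$ is bounded away from zero, and $1/g_q=1/(v^q-1)+o(1)$. The formula $1/\varphi=1/x+2/t+x/t^2$ shows that $\operatorname{Re}\varphi\ge0$ for $\operatorname{Re}x\ge0$. Since $|\varphi'|=|1-w|/|1+w|^3\le2$, we have $\operatorname{Re}\varphi\ge-2/t$ on our half-plane. Hence $|v|\ge1-2/t$, and (ii) follows from

$$\operatorname{Re}\frac1{v^q-1}=-\frac12+\frac{|v|^{2q}-1}{2|v^q-1|^2}.$$

In the range of (iii), $v=(1+x)(1+O(|x|/t))$. Moreover $|1+x|^q\le2|(1+x)^q-1|$, since $|1+x|\ge2$. These two estimates give (iii).

For (iv), we use $x\varphi=(tw/(1+w))^2$, the factorization $v^q-1=\varphi\sum_{i<q}v^i$, and, for odd $q$,

$$2\sum_{i=0}^{q-1}v^i=1+\big(v^{(q-1)/2}\big)^2+\sum_{i=0}^{(q-3)/2}(v^i+v^{i+1})^2.$$

Since $v=1+tw/(1+w)^2$, it follows that $2xg_q(x)$ is a sum of $(q+3)/2$ squares of functions

$$\frac{tw\,R(w)}{(1+w/t^2)\prod_{i=1}^q(1+b_iw)}.$$

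Here $R$ is a polynomial of degree at most $q-1$ with rational coefficients of size $O(t^{(q-1)/2})$. Each such function has simple poles and vanishes at infinity. It therefore equals

$$\frac{a_0}{1+w/t^2}+\sum_{i=1}^q\frac{a_i}{1+b_iw}$$

with rational $a_i$. The $b_i$ are separated by $1/\log_2t$, so $a_i=O(t^{(q+1)/2}\log^{q-1}t)$ for $i\ge1$. The function vanishes at $w=0$, so $a_0$ obeys the same bound. This proves (iv). □

*Proof of Proposition 4.2* We have

$$\sigma(s)=\sum_{i=1}^L\Big(\frac s{s+i^2}-\frac s{s+L^2}\Big).$$

For $s\in\mathcal H$ and $\omega\ge1$, we have $|s+\omega|\ge(|s|+\omega)/2$. Hence

$$|\sigma(s)|\le4\sum_{i\ge1}\frac{|s|}{|s|+i^2}\le2\pi\sqrt{|s|},$$

which proves the first assertion. For $\operatorname{Re}s\ge0$ and $|s|\ge1$, the partial fraction expansion of the hyperbolic cotangent gives

$$\sum_{i\ge1}\frac s{s+i^2}=\frac{\pi\sqrt s\coth(\pi\sqrt s)-1}2=\frac\pi2\sqrt s+O(1).$$

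This sum differs from $\sigma(s)$ by at most $2|s|/L$. For $t^3\le|s|\le t^{83}$, the relative error in $\sigma(s)\approx\frac\pi2\sqrt s$ is therefore $O(|s|^{-1/2}+|s|^{1/2}/L)=O(t^{-3/2})$. □
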